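\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\title{A Nearest-Point Proof of the Domination Theorem\\for Signed \(p\)-adic Residual Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
Baker's coordinatewise domination theorem says that heavy enough unary rows confine all global minimisers of a signed affine \(p\)-adic objective to a prescribed finite domain. We prove it in one step: move every coordinate to a nearest allowed value and compare the two losses row by row. The argument has no case distinction and no iteration, and it locates the minimisers without using congruences. It treats \(\mathbb Z_p^n\), \(\mathbb Q_p^n\) and the discrete metric together. It also shows that pinning does not require the prime to separate the alphabet, so that Sudoku, for example, can be encoded at \(p=3\).
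\end{abstract}

\begin{table}[ht]
\centering
\footnotesize
\begin{tabular}{@{}p{0.2\linewidth}p{0.58\linewidth}p{0.15\linewidth}@{}}
\toprule
Term & Meaning & Reference \\
\midrule
pinning row & A term \(\lambda_i|x_i-a|_p\), where \(a\) is an allowed value of \(x_i\) & Definition~\ref{def:loss} \\
well & The sum of the pinning rows of one coordinate & Definition~\ref{def:loss} \\
interaction row & Any other term of the loss; it may have either sign & Definition~\ref{def:loss} \\
domination & The inequalities \(\lambda_i>\Gamma_i\) & Theorem~\ref{thm:template} \\
\bottomrule
\end{tabular}
\caption{Vocabulary, adapted from \cite{baker2026signed}.}
\end{table}

\section{Introduction}
\label{sec:introduction}

A signed \(p\)-adic regression objective is a finite sum of terms \(\pm\gamma|u^\top x-b|_p\), called rows. Positive rows draw the coefficient vector \(x\) towards hyperplanes, and negative rows push it away from them.

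Baker \cite{baker2026signed} uses these objectives to encode all-different systems and CNF formulae, building on forcing constructions with positive weights \cite{baker2026nphard,mihara2026forcing}. The encodings rest on his compiler template \cite[Theorem~1]{baker2026signed}. Give each coordinate one positive row for each of its allowed values, and make each such row heavier than all the interaction rows on that coordinate combined. Then a global minimiser can use only allowed values.

Baker's proof, the only one we know of, computes the well of a coordinate. The answer depends on whether the coordinate is congruent modulo \(p\) to an allowed value, so there are two cases. The coordinates are then repaired one after another. Passing to \(\mathbb Q_p^n\) takes a third case, and the discrete metric takes another computation.

The value of the well turns out to be unnecessary. In an ultrametric space, moving a point to a nearest member of a finite set takes it no farther from \emph{any} member of that set. One pinning row therefore vanishes and none of the others grows. This observation is known from positive-weight regression \cite{baker2022linguistics,baker2025padic}; here it replaces the whole analysis of the wells.

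This note contributes the following.
\begin{itemize}
\item A single case-free proof of Baker's template and its extension to \(\mathbb Q_p^n\) (Theorem~\ref{thm:template}). His all-different theorem and NP-hardness result follow by substitution (Corollaries~\ref{cor:all-different} and~\ref{cor:nphard}).
\item The removal of a hypothesis: the same proof pins coordinates to arbitrary finite sets, whether or not their elements are distinct modulo \(p\). A \(3\)-adic Sudoku encoding illustrates this (Corollary~\ref{cor:sudoku}).
\end{itemize}

Section~\ref{sec:preliminaries} fixes notation and Section~\ref{sec:example} works a small example. Section~\ref{sec:template} contains the proof and derives Baker's encodings from it. Section~\ref{sec:sudoku} treats Sudoku, and Section~\ref{sec:related} compares the argument with earlier ones.

\section{Preliminaries}
\label{sec:preliminaries}

Let \(p\) be a prime. The absolute value \(|\cdot|_p\) on \(\mathbb Q_p\), normalised by \(|p|_p=1/p\), is multiplicative, vanishes only at \(0\), and obeys
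\[
|s+t|_p\le\max\bigl(|s|_p,|t|_p\bigr).
\]
This strong triangle inequality implies the ordinary one. The ring \(\mathbb Z_p\) consists of the elements of norm at most \(1\) and contains \(\mathbb Z\). A \emph{unit} is an element of norm exactly \(1\), such as an integer not divisible by \(p\).

\begin{definition}[Pinned signed objective]
\label{def:loss}
Take finite nonempty sets \(D_1,\dots,D_n\subseteq\mathbb Q_p\) with product \(D\), and weights \(\lambda_1,\dots,\lambda_n>0\). For each \(\ell\) in a finite set \(\mathcal T\), take a sign \(\sigma_\ell=\pm1\), a weight \(\gamma_\ell>0\), a feature vector \(u_\ell\in\mathbb Q_p^n\) and a target \(b_\ell\in\mathbb Q_p\). The loss at \(x\in\mathbb Q_p^n\) is
\[
L(x):=\underbrace{\sum_{i=1}^n\sum_{a\in D_i}\lambda_i|x_i-a|_p}_{\text{pinning rows}}
\;+\;
\underbrace{\sum_{\ell\in\mathcal T}\sigma_\ell\gamma_\ell|u_\ell^\top x-b_\ell|_p}_{\text{interaction rows}}.
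\]
The interaction weight on coordinate \(i\) is \(\Gamma_i:=\sum_{\ell\in\mathcal T}\gamma_\ell|(u_\ell)_i|_p\).
\end{definition}

\section{A worked example}
\label{sec:example}

Let \(p=3\), \(D_1=\{0,1,3\}\), \(D_2=\{3\}\) and \(\lambda_1=\lambda_2=2\), with the single interaction row \(-|x_1-x_2|_3\). Start from \(x=(12,\tfrac13)\). The nearest allowed values form \(y=(3,3)\), and the two coordinates travel distances \(\tfrac19\) and \(3\).

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lrrr@{}}
\toprule
Row & At \(x\) & At \(y\) & Change \\
\midrule
\(2|x_1|_3\) & \(2/3\) & \(2/3\) & \(0\) \\
\(2|x_1-1|_3\) & \(2\) & \(2\) & \(0\) \\
\(2|x_1-3|_3\) & \(2/9\) & \(0\) & \(-2/9\) \\
\(2|x_2-3|_3\) & \(6\) & \(0\) & \(-6\) \\
\(-|x_1-x_2|_3\) & \(-3\) & \(0\) & \(+3\) \\
\bottomrule
\end{tabular}
\caption{The effect of moving to the nearest allowed values.}
\label{tab:example}
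\end{table}

In Table~\ref{tab:example}, no pinning row grows, and the two that vanish save twice the total distance travelled. The interaction row costs at most that distance, so the loss falls. The general proof makes the same comparison.

\section{The general template}
\label{sec:template}

\begin{theorem}[Compiler template]
\label{thm:template}
In Definition~\ref{def:loss}, suppose that \(\lambda_i>\Gamma_i\) for all \(i\).
\begin{enumerate}
\item[(a)] On any set \(X\) with \(D\subseteq X\subseteq\mathbb Q_p^n\), the loss \(L\) has a global minimum, and all its global minimisers belong to \(D\).
\item[(b)] Suppose also that each \(D_i\) consists of integers distinct modulo \(p\), and that each residual \(u_\ell^\top x-b_\ell\) is zero or a unit at each \(x\in D\). Then
\[
L(x)=\sum_{i=1}^n\lambda_i\bigl(|D_i|-1\bigr)+\sum_{\ell\in\mathcal T}\sigma_\ell\gamma_\ell\,\mathbf 1_{u_\ell^\top x\ne b_\ell}
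\qquad(x\in D).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given \(x\in X\), let \(y_i\) be an element of \(D_i\) nearest to \(x_i\), and put \(\delta_i:=|x_i-y_i|_p\). For all \(a\in D_i\),
\begin{equation}
\label{eq:nearest}
|y_i-a|_p\le\max\bigl(\delta_i,|x_i-a|_p\bigr)=|x_i-a|_p.
\end{equation}
So moving from \(x\) to \(y\) increases no pinning row, and the row with \(a=y_i\) drops from \(\lambda_i\delta_i\) to \(0\). By the triangle inequality, interaction row \(\ell\) changes by at most \(\gamma_\ell|u_\ell^\top(x-y)|_p\le\gamma_\ell\sum_i|(u_\ell)_i|_p\,\delta_i\). Adding up the rows,
\begin{equation}
\label{eq:gap}
L(x)-L(y)\ge\sum_{i=1}^n(\lambda_i-\Gamma_i)\,\delta_i.
\end{equation}
The right side is positive unless \(x\in D\). As \(y\in D\) and \(D\) is finite, this proves (a).

In (b), every norm occurring in \(L(x)\) is \(0\) or \(1\), and exactly one pinning row of each coordinate vanishes.
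\end{proof}

This contains Baker's theorem in full. He takes integer data, the hypotheses of (b), and \(\lambda_i>\sum_{\ell:(u_\ell)_i\ne0}\gamma_\ell\). That sum is at least \(\Gamma_i\), because integers have norm at most \(1\). The choice \(X=\mathbb Z_p^n\) therefore gives \cite[Theorem~1]{baker2026signed}, and \(X=\mathbb Q_p^n\) gives \cite[Corollary~2]{baker2026signed}. The rest of this note consists of applications and comparisons.

\subsection{Correctness of the encodings}

Minimisers below may be taken over either \(\mathbb Z_p^n\) or \(\mathbb Q_p^n\).

\begin{corollary}[List-colouring; {\cite[Theorem~3]{baker2026signed}}]
\label{cor:all-different}
Let \(G\) be a simple graph on \(\{1,\dots,n\}\) with edge set \(E\), maximum degree \(\Delta\), and nonempty lists \(D_i\subseteq\{1,\dots,q\}\). For \(p>q\) and \(\lambda>\Delta\), put
\[
L_G(x):=\lambda\sum_{i=1}^n\sum_{a\in D_i}|x_i-a|_p-\sum_{\{i,j\}\in E}|x_i-x_j|_p.
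\]
Then
\[
L_G(x)=\lambda\sum_{i=1}^n\bigl(|D_i|-1\bigr)-|E|+\sum_{\{i,j\}\in E}\mathbf 1_{x_i=x_j}
\qquad(x\in D),
\]
and \(x\) is a global minimiser if and only if it is a point of \(D\) with the fewest monochromatic edges. When proper list-colourings exist, they are precisely the global minimisers.
\end{corollary}

\begin{proof}
Here \(\Gamma_i=\deg i<\lambda\), and nonzero differences of elements of \(\{1,\dots,q\}\) are units. Both parts of Theorem~\ref{thm:template} apply.
\end{proof}

An all-different system with explicitly listed domains takes this form once its values are numbered \(1,\dots,q\) and variables sharing a constraint are joined by an edge. Bertrand's postulate provides a prime in \((q,2q]\), and trial division finds it in time polynomial in \(q\), hence in the input length. This recovers \cite[Corollary~4]{baker2026signed}.

\paragraph{Discrete-metric variant.}
The proof of Theorem~\ref{thm:template}(a) uses only the axioms of a non-Archimedean absolute value. The trivial absolute value \(|t|:=\mathbf 1_{t\ne0}\) satisfies them, and for it the formula in (b) holds by definition. Baker's discrete variant thus needs no separate argument.

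\paragraph{Boolean clause rewards.}
Let \(\Phi\) be a CNF formula in \(z_1,\dots,z_n\) whose clauses are sets of fewer than \(p\) literals. Following \cite{baker2026signed}, read \(x_i=0\) as true and \(x_i=1\) as false. On \(\{0,1\}^n\), the affine form
\[
r_C(x):=\sum_{z_i\in C}(1-x_i)+\sum_{\neg z_i\in C}x_i
\]
counts the true literals of the clause \(C\). It is therefore a unit if \(C\) holds and zero otherwise. Let \(\alpha\) be one more than the largest number of clauses in which a variable occurs, and put
\[
L_\Phi(x):=\alpha\sum_{i=1}^n\bigl(|x_i|_p+|x_i-1|_p\bigr)-\sum_{C\in\Phi}|r_C(x)|_p.
\]

\begin{corollary}[NP-hardness; {\cite[Corollary~5]{baker2026signed}}]
\label{cor:nphard}
The minimum of \(L_\Phi\) is \(\alpha n\) minus the largest number of simultaneously satisfiable clauses. Hence it is NP-hard to decide whether a signed affine \(5\)-adic objective takes a value at most a given threshold.
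\end{corollary}

\begin{proof}
Since \(\Gamma_i\le\alpha-1\), Theorem~\ref{thm:template} gives the first claim. For \(p=5\), a \(3\)-CNF formula with \(m\) clauses is then satisfiable exactly when \(\min L_\Phi\le\alpha n-m\).
\end{proof}

\subsection{Comparison with the Archimedean case}

The bound on the interaction rows is equally valid for the usual absolute value on \(\mathbb R\). The only non-Archimedean step towards \eqref{eq:gap} is \eqref{eq:nearest}. Over \(\mathbb R\), moving \(\tfrac13\) to its nearest point in \(\{0,1\}\) takes it farther from \(1\), and the loss on one row cancels the gain on the other. Indeed \(|t|+|t-1|\) is minimised on the whole interval \([0,1]\), so (a) fails even without interaction rows.

\section{Sudoku as a special case}
\label{sec:sudoku}

Give each clue cell its clue as its only allowed value, and give every other cell the domain \(\{1,\dots,9\}\). A cell shares a row, column or box with \(20\) others. Corollary~\ref{cor:all-different} with \(p>9\) and \(\lambda>20\) is then Baker's Sudoku encoding.

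Theorem~\ref{thm:template}(a) also applies at primes that do not separate the digits. Let \(\mathcal B\) be the family of the \(27\) rows, columns and boxes of the grid.

\begin{corollary}[Sudoku at \(p=3\)]
\label{cor:sudoku}
If a puzzle has a valid completion and \(\lambda>24\), then its valid completions are precisely the global minimisers of
\[
\lambda\sum_{i=1}^{81}\sum_{a\in D_i}|x_i-a|_3-\sum_{B\in\mathcal B}\ \sum_{\substack{i,j\in B\\ i<j}}|x_i-x_j|_3.
\]
\end{corollary}

\begin{proof}
Each \(\Gamma_i\) is \(24\), so by Theorem~\ref{thm:template}(a) it suffices to minimise over \(D\). For digits \(a,b\),
\[
|a-b|_3=1-\tfrac23\,\mathbf 1_{3\mid a-b}-\tfrac13\,\mathbf 1_{a=b}.
\]
The wells are thus constant on \(D\), with value \(0\) at a clue and \(20\lambda/3\) elsewhere. If the entries of \(B\) fall into residue classes modulo \(3\) of sizes \(m_0,m_1,m_2\), then \(\sum_r\binom{m_r}{2}\ge9\) by convexity. The \(36\) norms belonging to \(B\) therefore sum to at most \(36-\tfrac23\cdot9=30\), and to less if a digit is repeated. Nine distinct digits give exactly \(30\). So the valid completions, and no other points of \(D\), attain all \(27\) bounds.
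\end{proof}

\section{Related work}
\label{sec:related}

The template and the encodings of Section~\ref{sec:template} are due to Baker \cite{baker2026signed}. We keep his plan of comparing an arbitrary point with a point of \(D\), and our bound on the interaction rows is his, applied to all coordinates together. The proofs differ in how they choose the comparison point and handle the wells. Table~\ref{tab:comparison} lists the steps that this removes.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{0.25\linewidth}p{0.38\linewidth}p{0.29\linewidth}@{}}
\toprule
 & Proof in \cite{baker2026signed} & Proof here \\
\midrule
Replacement value & Congruent value if there is one, otherwise arbitrary & A nearest value \\
Wells off the domain & Evaluated in two cases & Not evaluated \\
Reaching \(D\) & Repeated single-coordinate moves & One move \\
Extension to \(\mathbb Q_p^n\) & A third case, in a separate corollary & Same proof \\
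Discrete metric & A further evaluation & Same proof \\
Distinctness modulo \(p\) & Used to locate the minimisers & Used only for formula (b) \\
\bottomrule
\end{tabular}
\caption{The two proofs of the compiler template.}
\label{tab:comparison}
\end{table}

Inequality~\eqref{eq:nearest} is elementary ultrametric geometry and is not new. Baker and Molla-Aliod \cite[Appendix~A.1]{baker2022linguistics} shift a regression line by its smallest residual and note that no residual grows. Baker, McCallum and Pattinson \cite[Theorem~1]{baker2025padic} use the same device for hyperplanes. Both papers concern positive weights, where any strict decrease is enough. We retain the size \(\lambda_i\delta_i\) of the decrease and use it to pay for the signed rows.

Mihara's forcing theorem \cite[Theorem~3.2]{mihara2026forcing} generalises a construction of Baker \cite{baker2026nphard}. For points congruent to the domain, its proof reduces all coordinates modulo \(p\) at once and compares pinning rows term by term. The other points form a second case, which relies on the remaining objective being nonnegative and so does not cover signed rows.

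Outweighing a Lipschitz function by a multiple of the distance to a set is the idea of Clarke's exact penalty principle \cite[Proposition~2.4.3]{clarke1983}; Burke \cite{burke1991} surveys its history. Inequality~\eqref{eq:gap} is an estimate of that kind. None of these results is assumed in the proof of Theorem~\ref{thm:template}.

\section{Conclusion}

The domination theorem follows from two triangle inequalities, applied at a nearest point of the domain. The strong one controls the pinning rows and the ordinary one controls the interaction rows. Arithmetic modulo \(p\) enters only afterwards, when the loss on the domain is read as a count of conflicts or satisfied clauses.

\end{document}
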